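# The Sharp Cost of Computing Principal Components before Cross-Validation in Quantile Model Averaging with Gaussian Curves

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quantile forecasts from functional covariates are often built by extracting principal components from all curves and then cross-validating regressions on the scores. The validation curves have then helped to form the basis, while a new curve has not. We determine the worst-case cost of this shortcut. We study functional linear quantile regression at a fixed level, with Gaussian curves, bounded signal variance, independent errors with a positive Lipschitz density, at most $n^{1-\delta}$ components, and $K\le\log n$ folds. The covariance may change with $n$ and needs no eigengap. If the best weighted forecast is consistent, the excess final prediction error of the cross-validated model average is at most $C_K+o_p(1)$ times that of the best weights, up to $o_p(\log^5n/n)$. The constant $C_K$ equals the golden ratio at $K=2$ and decreases to $4/3$. For model selection the constant is $(2K-1)/(K-1)$. Both constants are attained, and no rule that uses only the responses and standardized scores can guarantee an expected ratio below $10/9$. Without the consistency assumption, a forecast that looks perfect in cross-validation can be violated about half of the time, whatever its nominal level. With it, and with $K\to\infty$, the cost disappears for every model that does not change with $n$.

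*Keywords:* Quantile prediction, Model averaging, Cross-validation, Data leakage, Functional data.

## 1. Introduction

Tail risk in cryptocurrency markets is usually summarized by Value-at-Risk, a conditional quantile, and intraday return curves are natural predictors of it. Xu, Zhang, Chiou and Sun (2023) reduce these curves by functional principal component analysis (FPCA), fit one quantile regression for each number of components, and weight the fits by $K$-fold cross-validation. As they point out, the components are computed once, from all curves, and only the regressions are refitted within folds. The shortcut is common, and it is often considered harmless because FPCA does not use the responses.

We ask how much forecast accuracy it can lose. A curve that helped to form the basis tends to have larger scores than a new curve. The difference is greatest when much of the variance is spread over many weak directions, as it is for high-frequency returns. Cross-validation then tunes the weights on scores unlike those it will meet in use.

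Xu et al. measure accuracy by the excess final prediction error (EFPE) and prove that their weights are asymptotically optimal. Their Conditions 1 and 4 require all estimation errors, including those of the reconstructed curves, to be negligible against the oracle risk, which must dominate $n^{-1/2}$. This excludes both the bias–variance trade-off and the effect just described.

We allow both. Throughout, the curves are Gaussian, the signal variance is bounded, the errors are independent of the curves and have a positive Lipschitz density, there are at most $n^{1-\delta}$ components, and $K\le\log n$. Our contributions relate to earlier work as follows.

1. Moscovich and Rosset (2022) showed by examples that unsupervised preprocessing can bias cross-validation and harm model selection. For FPCA we find the exact worst case over all covariances and slopes for which the oracle forecast is consistent. Up to a remainder $o_p(\log^5n/n)$, the loss factor as $K\to\infty$ is $4/3$ for averaging and $2$ for selection.

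2. The asymptotic optimality proved by Xu et al. does not extend to this class, and changing the criterion does not restore it. Every rule based on the responses and standardized scores loses a factor of at least $10/9$ on some sequence of models. If the oracle is not consistent, a nominal 1% Value-at-Risk forecast can be violated about half of the time.

3. For a consistent oracle and $K\to\infty$, we give two situations in which the factor is one. The first includes every model that does not change with $n$, with no condition on eigenvalue spacing. In the second, a batch of $n/\log n$ curves to be forecast is included in the FPCA.

Section 2 reviews the literature. Sections 3 and 4 describe the model and the procedure. Section 5 states the results and Section 6 concludes. The conditions and proofs are in the Supplementary Material.

## 2. Literature Review

### 2.1. Prediction with estimated principal components

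Kato (2012) obtained minimax rates for FPCA-based quantile regression under polynomial decay and spacing of the eigenvalues. Lee, Zou and Wright (2010) showed that predicted scores shrink in spiked models; see also Jung (2022). Dobriban, Leeb and Singer (2020) found that optimal denoising coefficients differ in and out of sample. Dicker and Foster (2013) and Zhao (2026) studied the resulting attenuation of principal component regression. Green and Romanov (2024) computed its limiting risk under proportional asymptotics, with a fixed number of spikes and regular spectral edges.

The shrinkage phenomenon is therefore known. Our argument needs a version for arbitrary spectra whose error is small relative to a vanishing risk. We prove it as Lemma 1.

### 2.2. Model averaging and cross-validation

Cross-validated averaging was developed for quantile regression by Lu and Su (2015) and for functional regression by Zhang, Chiou and Ma (2018). Wan, Fang and Jiang (2025) obtained excess-risk optimality for general losses. Peng (2025) gave oracle inequalities for least squares averaging. Nested averaging is monotone shrinkage, and its link with isotonic regression appears in Beran and Dümbgen (1998) and Chen, Klusowski and Tan (2023). A fixed number of folds is known to overpenalize (Arlot 2008).

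Hastie, Tibshirani and Friedman (2009, Section 7.10.2) allow unsupervised screening before samples are left out. Hornung et al. (2015) found empirically that doing so with principal components gives optimistic error estimates. We know of no published sharp bound on the efficiency of the resulting weights.

## 3. Model and Estimation

### 3.1. Model Set-up

Fix $\tau\in(0,1)$. The data $\mathcal D_n=\{(Y_i,X_i)\}_{i=1}^n$ are independent observations from the functional linear quantile regression (FLQR) model

$$Y_i=Q_\tau(X_i)+\varepsilon_i,\qquad Q_\tau(X_i)=a+\langle b,X_i-\mu\rangle. \tag{3.1}$$

Here $X_i$ is a Gaussian element of $L_2(\mathcal T)$ with mean $\mu$ and covariance operator $G$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots\ge0$. The error is independent of $X_i$ and has distribution function $F$ with $F(0)=\tau$. We write $\|b\|_G^2=\langle b,Gb\rangle$. All of $a,b,\mu,G,F$ may depend on $n$.

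With Gaussian curves, linear conditional quantiles that do not cross must be parallel. Independence of the error is thus automatic when all conditional quantiles are linear. Curves recorded with Gaussian noise on a common grid are also covered: take $X_i$ to be the recorded curve and $Q_\tau$ the quantile given that record.

### 3.2. FPCA-based Quantile Prediction

Let $\widehat G$ be the sample covariance operator with divisor $N=n-1$, and let $(\widehat\lambda_j,\widehat\phi_j)$ be its eigenpairs. Signs are chosen by independent fair coins. The standardized scores are $z_{ij}=\widehat\lambda_j^{-1/2}\langle X_i-\bar X,\widehat\phi_j\rangle$. For $k=0,\dots,J$, let

$$(\widehat a^{(k)},\widehat\alpha^{(k)})=\arg\min\sum_{i=1}^n\rho_\tau\Big(Y_i-a-\sum_{j\le k}\alpha_jz_{ij}\Big),\qquad\rho_\tau(t)=t(\tau-\mathbf 1\{t\le0\}).$$

If there are several minimizers, we take their barycentre. We set $\widehat\alpha_j^{(k)}=0$ for $j>k$. With $b_\alpha=\sum_{j\le J}\alpha_j\widehat\lambda_j^{-1/2}\widehat\phi_j$, model $k$ forecasts

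$$\widehat Q_k(x)=\widehat a^{(k)}+\langle b_{\widehat\alpha^{(k)}},x-\bar X\rangle .$$

Standardizing the scores does not change this forecast.

## 4. Model Averaging for the FLQR Model

### 4.1. Weighted Average Quantile Prediction

Let $\mathcal W$ be the simplex of weights $\mathbf w=(w_0,\dots,w_J)$, with vertices $\mathbf e_0,\dots,\mathbf e_J$. Put $\widehat Q(x,\mathbf w)=\sum_kw_k\widehat Q_k(x)$. For an independent pair $(Y_0,X_0)$, define

$$\mathrm{EFPE}_n(\mathbf w)=E\big[\rho_\tau\{Y_0-\widehat Q(X_0,\mathbf w)\}-\rho_\tau(\varepsilon_0)\mid\mathcal D_n\big].$$

### 4.2. Weight Choice Criterion

Split the indices into fixed folds $I_1,\dots,I_K$ whose sizes differ by at most one. Obtain $\widehat Q^{[-l]}$ by refitting the regressions without $I_l$, keeping the full-sample scores. Put

$$\mathrm{CV}_K(\mathbf w)=\frac1n\sum_{l=1}^K\sum_{i\in I_l}\rho_\tau\{Y_i-\widehat Q^{[-l]}(X_i,\mathbf w)\}.$$

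This is the criterion of Xu et al. Let $\widehat{\mathbf w}$ minimize it over $\mathcal W$, and let $\widehat k$ minimize $\mathrm{CV}_K(\mathbf e_k)$.

## 5. Asymptotic Results

The conditions are stated in Section S1. Condition 1 asks for a regular error density and bounded $\|b\|_G$. Condition 2 asks for $J\le n^{1-\delta}$, $\lambda_J>0$ and $K\le\log n$. Condition 3 asks that the oracle EFPE tend to zero. We write $r_n=\log^5n/n$.

### 5.1. Sharp Efficiency of the Selected Weights

Let $C_K$ be the root greater than one of

$$K^2C=4(K-1)(C-1)(C+K-1). \tag{5.1}$$

**Theorem 1.** *In model (3.1), under Conditions 1–3,*

$$\mathrm{EFPE}_n(\widehat{\mathbf w})\le\{C_K+o_p(1)\}\inf_{\mathbf w\in\mathcal W}\mathrm{EFPE}_n(\mathbf w)+o_p(r_n),$$

$$\mathrm{EFPE}_n(\mathbf e_{\widehat k})\le\Big\{\frac{2K-1}{K-1}+o_p(1)\Big\}\min_{k\le J}\mathrm{EFPE}_n(\mathbf e_k)+o_p(r_n).$$

| $K$ | 2 | 4 | 5 | 10 | $\to\infty$ |
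|---|---|---|---|---|---|
| Averaging | $(1+\sqrt5)/2$ | 1.431 | 1.406 | 1.366 | $4/3$ |
| Selection | 3 | 2.333 | 2.250 | 2.111 | 2 |

The proof shows that the $j$th fitted coefficient acts on a new curve as if multiplied by a factor $c_j\in[0,1]$, which cross-validation cannot see. Suppose that $K$ is large, that all components have signal-to-noise ratio $2$, and that $c_j=1/2$. Cross-validation shrinks the coefficients by $2/3$, so the effective shrinkage is $1/3$. In units of the noise variance, the risk per component is $2(2/3)^2+(1/3)^2=1$. The largest model has risk $2(1/2)^2+(1/2)^2=3/4$. Theorem 1 says that no other spectrum or slope is worse.

**Theorem 2.** *Let $J=\lfloor n^{1/3}\rfloor$, let the errors be normal with unit variance, and let $K$ be as in Condition 2.*

*(i) For each inequality in Theorem 1, there is a sequence of models satisfying Conditions 1–3, with oracle risk of order $n^{-2/3}$, along which the ratio to the oracle equals the stated constant plus $o_p(1)$.*

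*(ii) Let $\widetilde{\mathbf w}\in\mathcal W$ be any function of $\{(Y_i,z_{i1},\dots,z_{iJ})\}_{i=1}^n$. There is a sequence of models satisfying Conditions 1–3, with oracle risk of order $n^{-2/3}$, along which*

$$\liminf_{n\to\infty}E\,\frac{\mathrm{EFPE}_n(\widetilde{\mathbf w})}{\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)}\ge\frac{10}9.$$

Part (ii) covers AIC, BIC, their smoothed versions, and cross-validation on the full-sample scores with any number of folds.

### 5.2. Tail Forecasts without a Consistent Oracle

Condition 3 cannot be dropped at the levels used for Value-at-Risk. Let $q_\tau$ be the standard normal $\tau$-quantile.

**Theorem 3.** *Take $J$, $K$ and the errors as in Theorem 2. For every $\epsilon>0$ there is a sequence of models satisfying Conditions 1–2 such that*

$$\mathrm{CV}_K(\widehat{\mathbf w})=\frac1n\sum_{i=1}^n\rho_\tau(\varepsilon_i)+O_p(n^{-2/3}),$$

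*while, with probability tending to one,*

$$\frac{\mathrm{EFPE}_n(\widehat{\mathbf w})}{\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)}\ge e^{q_\tau^2/2}-\epsilon,\qquad\Big|P\{Y_0\le\widehat Q(X_0,\widehat{\mathbf w})\mid\mathcal D_n\}-\frac12\Big|\le\epsilon.$$

The factor $e^{q_\tau^2/2}$ is about 3.9 at $\tau=0.05$ and about 15 at $\tau=0.01$.

### 5.3. When the Cost Vanishes

**Theorem 4.** *In model (3.1), suppose that Conditions 1–3 hold and $K\to\infty$.*

*(i) If $\|b\|^2\sum_{k>J}\lambda_k=O(1)$, and in particular if $b$ and $G$ do not depend on $n$, then*

$$\mathrm{EFPE}_n(\widehat{\mathbf w})\le\{1+o_p(1)\}\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)+o_p(r_n).$$

*(ii) Suppose instead that the responses in a fixed set $I_0$ of size $\lfloor n/\log n\rfloor$ are still to be observed. Let FPCA use all $n$ curves, and let the fits and cross-validation use the indices outside $I_0$. Then the conditional expected excess check loss of $\widehat Q(X_i,\widehat{\mathbf w})$, averaged over $i\in I_0$, satisfies the bound in (i), with no further condition on $G$ or $b$.*

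In (ii), the benchmark is the EFPE of the same candidate forecasts at an independent curve.

## 6. Conclusion

For Gaussian curves and a consistent oracle, computing principal components before cross-validation has a bounded worst-case cost, which we have found exactly. That cost is smaller for averaging than for selection. Without a consistent oracle, the shortcut can destroy the calibration of tail forecasts.

Our proofs use rotational invariance and a fixed quantile level. They do not cover non-Gaussian curves, irregular sparse designs, or $\tau\to0$.

# Supplementary Material

## S1. Conditions 1–3 and Notation

**Condition 1.** $\|b\|_G=O(1)$. The error density $p$ is bounded, Lipschitz, and bounded away from zero on compact sets, uniformly in $n$.

**Condition 2.** $1\le J\le n^{1-\delta}$ for a fixed $\delta>0$, and $\lambda_J>0$. Also $2\le K\le\log n$, and $K$ is constant or tends to infinity.

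**Condition 3.** $\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)\to0$ in probability.

The positive constants $C$ and $\delta'$ may change from line to line. "With high probability" means with probability tending to one. Put

$$\kappa=\frac K{K-1},\qquad p_0=p(0),\qquad v=\frac{\tau(1-\tau)}{np_0^2}.$$

Define the sample coefficients of the signal by

$$f_j=\widehat\lambda_j^{1/2}\langle b,\widehat\phi_j\rangle\quad(j\le J),\qquad f_{J+1}=\Big(\sum_{j>J}\widehat\lambda_j\langle b,\widehat\phi_j\rangle^2\Big)^{1/2}.$$

Then $\|f\|^2=\langle b,\widehat Gb\rangle\le C$ with high probability.

Let $\mathcal X=\{x:1\ge x_1\ge\dots\ge x_J\ge x_{J+1}=0\}$. The cumulative weights $\gamma_j=\sum_{k\ge j}w_k$ identify $\mathcal W$ with $\mathcal X$. Products such as $c\gamma$ are coordinatewise, and $\mathcal X$ is closed under them. For $t>0$, put

$$R_t(x)=\sum_{j=1}^{J+1}\{(1-x_j)^2f_j^2+tvx_j^2\}.$$

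Let $\gamma^\circ$ minimize $R_\kappa$ over $\mathcal X$, and let $R^\circ=R_\kappa(\gamma^\circ)$.

Finally, let $h=F-\tau$ and $\bar h(t)=\int_0^th=E\{\rho_\tau(\varepsilon_0-t)-\rho_\tau(\varepsilon_0)\}$. For a standard normal $Z$, put $\mathcal L(\iota,s)=E\bar h(\iota+sZ)$. By Condition 1, on bounded sets,

$$\mathcal L(\iota,s)\asymp\iota^2+s^2,\qquad\mathcal L(\iota,s)=\tfrac{p_0}2(\iota^2+s^2)\{1+O(|\iota|+|s|)\}. \tag{S.1}$$

## S2. Technical Lemmas

### S2.1. Prediction at a New Curve

**Lemma 1.** *Let $J=o(n)$ and $\lambda_J>0$. Every subsequence has a further subsequence along which there is $c\in\mathcal X$, a function of $\widehat G$, with the following properties. First,*

$$\max_{j\le J}(1-c_j)\widehat\lambda_j=O_p\Big(n^{-1}\sum_{k>J}\lambda_k\Big). \tag{S.2}$$

*Second, with $\Delta(\alpha)^2=\sum_{j\le J}(f_j-c_j\alpha_j)^2+f_{J+1}^2$, uniformly in $\alpha\in\mathbb R^J$,*

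$$\|b-b_\alpha\|_G=\Delta(\alpha)+o_p\{\Delta(\alpha)+\Delta(f)\}. \tag{S.3}$$

*Proof.* Work in the eigenbasis of $G$, with $\Lambda=\mathrm{diag}(\lambda_k)$. Then $\widehat G=\Lambda^{1/2}S^\top S\Lambda^{1/2}$, where the columns $s_k$ of $S$ are independent $N(0,I_N/N)$ vectors. Let $U=(u_1,\dots,u_J)$ hold the leading unit eigenvectors of $S\Lambda S^\top$. Put $\theta=\Lambda^{1/2}b$, $\alpha'_j=\alpha_j/\widehat\lambda_j$, $u=U\alpha'$ and $e=\theta-\Lambda S^\top u$. Then $f_j=u_j^\top S\theta$ for $j\le J$, and

$$\|b-b_\alpha\|_G=\|e\|,\qquad\Delta(\alpha)=\|S\theta-U\,\mathrm{diag}(c_j\widehat\lambda_j)\alpha'\|.$$

A deterministic cut $m$, with $J\le m=o(n)$, divides the coordinates into a head $H=\{k\le m\}$ and a tail $T$. Define

$$\nu=\frac1N\sum_{k>m}\lambda_k,\quad\sigma^2=\frac1N\sum_{k>m}\lambda_k^2,\quad\varrho=\sqrt{m/N},\quad W=S_T\Lambda_TS_T^\top-\nu I,\quad B=\Lambda_TS_T^\top.$$

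With $x_j=\widehat\lambda_j-\nu$, $\mathsf X=\mathrm{diag}(x_j)$ and $V=\Lambda_HS_H^\top U$, the eigenvalue equation reads

$$U\mathsf X-WU=S_HV. \tag{S.4}$$

Let $\mathcal F$ be the span of the head coordinates and $\theta_T$, and put $e_0=\theta-V\alpha'\in\mathcal F$. Then

$$e=e_0-Bu,\qquad S\theta-U\mathsf X\alpha'=Se_0-Wu. \tag{S.5}$$

Write $\mathrm{tr}_N=N^{-1}\mathrm{tr}$. We use standard Gaussian bounds, which follow from the Bernstein and Hanson–Wright inequalities on a net and from the matrix deviation inequality (Vershynin 2018). The singular values of $S$ on $\mathcal F$ are $1+O_p(\varrho)$. With high probability, $\|W\|+\|B\|\le C(\sigma+\lambda_{m+1})$. For any operator $A$ that depends only on $S_T$, conditionally on $S_T$,

$$E\|S_H^\top AS_H-\mathrm{tr}_N(A)I\|\le C\varrho\|A\|,\qquad E\sup_{\|y\|=1}\Big|\|AS_Hy\|-\frac{\|A\|_{HS}}{\sqrt N}\Big|\le C\varrho\|A\|. \tag{S.6}$$

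Passing to a subsequence, $\chi_n=\sum_{k>J}\lambda_k^2/(N\lambda_J^2)$ either tends to zero or is bounded away from zero.

**Case 1: $\chi_n\to0$.** Let $m_0=2J+\lceil\sqrt n+n\sqrt{\chi_n}\rceil$. Then $m_0=o(n)$ and $\lambda_{m_0}^2\le\sqrt{\chi_n}\,\lambda_J^2$. For any cut $m\ge m_0$ we have $\|W\|+\|B\|=o_p(\lambda_J)$, and Weyl's inequality gives $x_J\ge\lambda_J\{1-o_p(1)\}$. By (S.4), the singular values of $V\mathsf X^{-1}$ are $1+o_p(1)$. Iterating (S.4), with $y_q=V\mathsf X^{-q-1}\alpha'$,

$$u=\sum_{q\ge0}W^qS_Hy_q,\qquad\|y_0\|=\{1+o_p(1)\}\|u\|,\qquad\|y_q\|\le2x_J^{-q}\|u\|. \tag{S.7}$$

*Step 1: choice of the cut.* First cut at $m_0$. Consider a band of coordinates $A=(m'/2,m']$, where $m'/m_0\to\infty$ and $m'=o(n)$. We claim that, with high probability and for all $\alpha$,

$$\|e_A\|\ge\tfrac12\lambda_{m'}\sqrt{m'/N}\,\|u\|. \tag{S.8}$$

We may assume $\lambda_{m'}>0$. Let $\Pi$ project onto the orthogonal complement of $\Lambda_A^{-1}\theta_A$. Then $\|e_A\|\ge\lambda_{m'}\|\Pi S_A^\top u\|$. Insert (S.7). By (S.6), the term $q=0$ has norm $\{1+o_p(1)\}\sqrt{m'/(2N)}\|u\|$. Also,

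$$E(\|S_A^\top W^qS_H\|\mid S_T)\le C\sqrt{m'/N}\,\|S_A\|\,\|W\|^q,$$

so the other terms sum to $o_p(\sqrt{m'/N})\|u\|$. This proves (S.8).

Apply (S.8) to the disjoint bands with $m'=2^i\lceil\sqrt{m_0n}\rceil$, $i=1,\dots,L$. If $L\to\infty$ slowly enough, all these inequalities hold together and all the $m'$ are $o(n)$. Let $m$ be the value that minimizes $m'\lambda_{m'}^2$. Summing squares over the bands gives

$$\varrho\lambda_m\|u\|\le2L^{-1/2}\|e\|. \tag{S.9}$$

*Step 2: comparison of norms.* Now cut at this $m$ and set $c_j=(1-\nu/\widehat\lambda_j)_+$. Then (S.2) holds, and by (S.5), $\Delta(\alpha)=\|Se_0-Wu\|$ with high probability.

Both $\|W\|_{HS}^2/N$ and $\|B\|_{HS}^2/N$ equal $\sigma^2\{1+o_p(1)\}$. For $B$ this is immediate. For $W$, expand $W=\sum_{k>m}\lambda_k(s_ks_k^\top-I/N)$. The matrices in parentheses are independent and centred. Their squared Hilbert–Schmidt norms tend to one in $L_2$, and their pairwise inner products have second moment $O(N^{-2})$.

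Call a term negligible if it is $o_p(\sigma\|u\|)+O_p(\varrho\lambda_m\|u\|)$. Put $u_0=S_Hy_0$. By (S.6), $\|WS_H\|=O_p(\sigma+\varrho\lambda_m)$. Together with (S.7), this shows that $B(u-u_0)$ and $W(u-u_0)$ are negligible.

Again by (S.6), $\|Bu_0\|$ and $\|Wu_0\|$ equal $\sigma\|u\|$ up to negligible terms. The projection of $Bu_0$ on $\mathcal F$ is negligible, because $P_{\mathcal F}B$ has rank at most one. So is the projection of $Wu_0$ on $S\mathcal F$. For the head this follows from (S.6) and $\mathrm{tr}_NW=O_p(\sigma/N)$, and for $\theta_T$ from the rank-one bound.

By Pythagoras' theorem, both $\|e\|$ and $\Delta(\alpha)$ therefore equal

$$\{1+o_p(1)\}(\|e_0\|^2+\sigma^2\|u\|^2)^{1/2}+O_p(\varrho\lambda_m\|u\|).$$

With (S.9), this gives $\|e\|=\{1+o_p(1)\}\Delta(\alpha)$.

**Case 2: $\chi_n$ is bounded away from zero.** Rescale $G$ and $b$, keeping $\theta$ fixed, so that $\sum_{k>J}\lambda_k^2=N$. Then $\lambda_J\le C$. Along a subsequence, $N^{-1}\sum_{k>J}\lambda_k^2\delta_{\lambda_k}$ converges to a probability measure $\mathsf m$. Let $\lambda_*$ be the top of its support.

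For each $\epsilon>0$, only $o(n)$ eigenvalues exceed $\lambda_*+\epsilon$. We can therefore choose a cut with $\lambda_{m+1}\le\lambda_*+o(1)$. Restricting the measure to the tail does not change its limit. Moreover, $\nu\ge\sigma^2/\lambda_J$ is bounded away from zero.

*Step 1: the spectrum of $W$.* This is the usual Marchenko–Pastur argument (compare Silverstein and Choi 1995). We give it because $\nu$ may diverge.

Along a subsequence, the mean spectral distribution of $W$ converges to a compactly supported law $\varpi$. Let $x_*$ be its right endpoint, and put

$$g(z)=\int\frac{\varpi(dt)}{z-t},\qquad\ell(z)=\frac1{g(z)},\qquad D(z)=z-\ell(z).$$

For $\operatorname{Im}z>0$, let $\mathsf R=\mathsf R(z)=(z-W)^{-1}$ and $\mathsf R_k=(z-W+\lambda_ks_ks_k^\top)^{-1}$. Then

$$|\mathrm{tr}_N(\mathsf R-\mathsf R_k)|\le C_z\lambda_k\|s_k\|^2/N.$$

The Efron–Stein inequality gives $\operatorname{Var}(\mathrm{tr}_N\mathsf R)=O(1/N)$. Since $\mathsf R_k$ is independent of $s_k$, it follows that $\mathsf q_k=s_k^\top\mathsf R_ks_k\to g$ in $L_2$, uniformly in $k$.

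The resolvent identity shows that $\mathsf p_k=s_k^\top\mathsf Rs_k$ satisfies $\mathsf p_k=\mathsf q_k+\lambda_k\mathsf q_k\mathsf p_k$. These variables have bounded moments and $g$ is not real. Hence $\mathsf p_k-(\ell-\lambda_k)^{-1}\to0$ in $L_2$, uniformly in $k$. Now

$$zE\,\mathrm{tr}_N\mathsf R-1=\frac1N\sum_{k>m}\lambda_kE(\mathsf p_k-\mathrm{tr}_N\mathsf R)=\frac1N\sum_{k>m}\lambda_k^2E(\mathsf q_k\mathsf p_k)+O(1/N),$$

and $\mathrm{tr}_N(B^\top B\mathsf R)=N^{-1}\sum_{k>m}\lambda_k^2\mathsf p_k$. Taking limits,

$$D(z)=\int\frac{\mathsf m(d\lambda)}{\ell(z)-\lambda},\qquad\mathrm{tr}_N\mathsf R(z)\to_pg(z),\qquad\mathrm{tr}_N\{B^\top B\mathsf R(z)\}\to_pD(z). \tag{S.10}$$

Imaginary parts in the first identity give $\int|\ell(z)-\lambda|^{-2}\mathsf m(d\lambda)\le1$. By Fatou's lemma, this also holds at real $x>x_*$.

The function $\ell$ maps $(x_*,\infty)$ increasingly onto a half-line $(\ell_*,\infty)$. Integrating the last bound over intervals of values of $\ell$ shows that $\mathsf m(\ell_*,\infty)=0$. Thus $\ell_*\ge\lambda_*$, and the same bound gives $\ell_*\ge1$. It follows that $D$ extends to a continuous decreasing function on $[x_*,\infty)$, and

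$$0<D\le1,\qquad x_*\ge1,\qquad\varpi[x_*-\omega,x_*]\le\omega/\ell_*\le\omega\quad(\omega>0).$$

*Step 2: the edge.* Let $A$ be a deterministic nonnegative trace-class operator with $\mathrm{tr}A^2=O(N)$. Let $\ell$ be a constant with $\limsup\|A\|<\ell$. We claim that

$$\lambda_{\max}(S_TAS_T^\top)\le\ell+N^{-1}\mathrm{tr}\{\ell A(\ell-A)^{-1}\}+o_p(1). \tag{S.11}$$

We follow Gordon (1985). The left side is the supremum of $2u^\top S_Ty-\|y'\|^2$ over unit vectors $u$ and vectors $y=A^{1/2}y'$. With an independent standard Gaussian scalar $\xi_0$ and standard Gaussian vectors $\xi_1,\xi_2$, consider the processes

$$\sqrt N\,u^\top S_Ty+\xi_0\|y\|\qquad\text{and}\qquad\|y\|\,\xi_1^\top u+\xi_2^\top y.$$

Their variances agree. The covariance of the first exceeds that of the second by $(1-u^\top\tilde u)(\|y\|\|\tilde y\|-y^\top\tilde y)\ge0$. Apply Slepian's inequality, restrict to $\{\xi_0\ge0\}$, and use $2\|\xi_1\|\|y\|/\sqrt N\le\ell\|\xi_1\|^2/N+\|y\|^2/\ell$. The upper tail of the left side of (S.11) is then at most twice that of

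$$N^{-1}\{\ell\|\xi_1\|^2+\xi_2^\top\ell A(\ell-A)^{-1}\xi_2\}.$$

This variable has variance $O(1/N)$, which proves (S.11).

Fix $x>x_*$, $\ell=\ell(x)$ and $|t|\le1/(4\ell)$. Apply (S.11) to $\Lambda_T+t\Lambda_T^2$, with $\ell+t\ell^2$ in place of $\ell$. After subtracting $\nu$, the bound becomes

$$\ell+t\ell^2+\frac1N\sum_{k>m}\frac{\lambda_k^2}{\ell-\lambda_k}\Big\{1+\frac{t^2\ell^2}{1+t(\ell+\lambda_k)}\Big\}+o_p(1)\le x+t\ell^2+2t^2\ell^2+o_p(1).$$

Letting $x\downarrow x_*$ gives, for each fixed small $t$,

$$W+t(B^\top B-\ell_*^2I)\preceq\{x_*+2t^2\ell_*^2+o_p(1)\}I. \tag{S.12}$$

Let $\bar\theta=\theta_T/\|\theta_T\|$, or zero if $\theta_T=0$, and put $y=(\ell-\Lambda_T)\bar\theta$. The operator $A=\Lambda_T+yy^\top/(2\ell)$ satisfies $\ell-A\succeq(\ell-\Lambda_T)/2$. Its rank-one part changes the trace in (S.11) by $O(1)$. Therefore

$$W+S_Tyy^\top S_T^\top/(2\ell)\preceq\{x+o_p(1)\}I.$$

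Let $P_\omega$ be the spectral projection of $W$ on $[x_*-\omega,\infty)$. Compress the last inequality by $P_\omega$ and let $x\downarrow x_*$. Compress (S.12) in the same way, with $t=\pm\sqrt\omega$. Together with Step 1, this gives, for fixed small $\omega$,

$$\|P_\omega(B^\top B-\ell_*^2)P_\omega\|+\|P_\omega S_T(\ell_*-\Lambda_T)\bar\theta\|+(\mathrm{tr}_NP_\omega)^{1/2}\le C\sqrt\omega+o_p(1). \tag{S.13}$$

Taking $t=0$ in (S.12) gives $\lambda_{\max}(W)\le x_*+o_p(1)$. By Vitali's theorem, the limits in (S.10) then hold locally uniformly outside an interval $[-C,x_*]$. Finally, $x_J$ is at least the $J$th largest eigenvalue of $W$. Since $J=o(n)$, we have $x_J\ge x_*-o_p(1)$.

*Step 3: reduction to two matrix bounds.* Put $\bar x_j=\max(x_j,x_*)$, $\mathsf D=\mathrm{diag}\{D(\bar x_j)\}$ and

$$c_j=\frac{\ell(\bar x_j)}{\bar x_j+\nu}=1-\frac{\nu+D(\bar x_j)}{\bar x_j+\nu}.$$

Then $c\in\mathcal X$ and (S.2) holds. Uniformly in $j$, we have $c_j\widehat\lambda_j=x_j-D(\bar x_j)+o_p(1)$. With high probability, $c_j(1-c_j)\widehat\lambda_j\ge\min(1,\nu)/3$ for all $j\le J$. Consequently,

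$$\|u\|\le C\|(1-c)c\alpha\|\le C\{\Delta(\alpha)+\Delta(f)\}. \tag{S.14}$$

For $N\times J$ matrices $A$ and $A'$, define

$$\mathcal K(A)=WA-A\mathsf D,\qquad\Psi(A)=P_{\mathcal F}\{BA-S^\top\mathcal K(A)\},$$

$$\mathcal Q(A,A')=A^\top B^\top BA'-\mathcal K(A)^\top\mathcal K(A').$$

Step 4 shows that $\|\Psi(U)\|+\|\mathcal Q(U,U)\|=o_p(1)$. Granting this, put $y=Se_0-\mathcal K(U)\alpha'$. By (S.5), $\|y\|=\Delta(\alpha)+o_p(\|u\|)$ and

$$\|e\|^2-\|y\|^2=\|e_0\|^2-\|Se_0\|^2-2e_0^\top\Psi(U)\alpha'+\alpha'^\top\mathcal Q(U,U)\alpha'=o_p(\|e_0\|^2+\|u\|^2).$$

Since $\|e_0\|\le2\|y\|+C\|u\|$, (S.3) follows from (S.14).

*Step 4: proof of the two bounds.* Fix $\eta>0$ and put $\omega=\sqrt\eta$. Write $A\approx A'$ if $\lim_{\eta\downarrow0}\limsup_nP(\|A-A'\|>\epsilon)=0$ for every $\epsilon>0$. By (S.4), $U=U'+U''$, with columns

$$u_j'=\mathsf R(x_j+\eta)S_HV_j,\qquad u_j''=\eta\,\mathsf R(x_j+\eta)u_j.$$

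*(a) The part $U''$.* We have $U''=\eta\int_0^\infty e^{t(W-\eta)}Ue^{-t\mathsf X}dt$. With high probability, this gives $\|U''\|\le2$ and $\|(I-P_\omega)U''\|\le2\eta/\omega$. Hence $U''\approx P_\omega U''$, $WU''\approx x_*U''$, and

$$U''(\mathsf X-x_*)=\eta(U-U'')+(W-x_*)U''\approx0.$$

Any bounded $A$ with $A(\mathsf X-x_*)\mathsf X^{-1}\approx0$ satisfies $A\mathsf D\approx D(x_*)A$. Indeed, the columns with $|x_j-x_*|>\epsilon$ form a block that is $\approx0$, and $D$ is continuous at $x_*$. Thus $\mathcal K(U'')\approx\ell_*P_\omega U''$.

By (S.6) and (S.13), $P_\omega S_H\approx0$. The first two bounds in (S.13) now give $\mathcal Q(U'',U'')\approx0$ and $\Psi(U'')\approx0$.

*(b) The cross term.* Equation (S.4) and $P_\omega S_H\approx0$ give $P_\omega U(\mathsf X-x_*)\mathsf X^{-1}\approx0$, because $\|V\mathsf X^{-1}\|\le C$. As in (a), $P_\omega\mathcal K(U)\approx\ell_*P_\omega U$.

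For fixed $\omega'>\omega$, (S.13) gives

$$\|P_\omega B^\top BP_{\omega'}U-\ell_*^2P_\omega U\|\le C\sqrt{\omega'}+o_p(1).$$

The remaining part of $U$ is

$$(I-P_{\omega'})U=\frac1{2\pi i}\oint\mathsf R(z)(I-P_{\omega'})S_HV(\mathsf X-z)^{-1}dz.$$

The contour is a fixed circle around $[-C,x_*-\omega']$ that passes through $x_*-\omega'/2$. On it, $\mathsf R(z)(I-P_{\omega'})$ and $V(\mathsf X-z)^{-1}$ are bounded by a constant $C_{\omega'}$. By (S.6) and (S.13),

$$\|P_\omega B^\top B(I-P_{\omega'})U\|=O_p(C_{\omega'}\sqrt\omega).$$

Letting $\eta\to0$ and then $\omega'\to0$ gives $P_\omega B^\top BU\approx\ell_*^2P_\omega U$. Therefore $\mathcal Q(U'',U)\approx0$.

*(c) The part $U'$.* Since $\|U'\|\le3$ and $D$ is uniformly continuous, we may replace $D(\bar x_j)$ by $D_j=D(x_j+\eta)$. Put $\ell_j=\ell(x_j+\eta)$. On a circle around $[-C,x_*]$ that passes through $x_*+\eta/2$,

$$U'=\frac1{2\pi i}\oint\mathsf R(z)S_HV(\mathsf X-z)^{-1}dz.$$

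Insert this into $\mathcal Q(U',U')$ and $S_H^\top\mathcal K(U')$. By (S.6), (S.10) and the resolvent identity, each factor $S_H^\top AS_H$ may be replaced by the limit of $\mathrm{tr}_NA$. For fixed $\eta$, the total error is $o_p(1)$ in operator norm.

Now evaluate the integrals by Cauchy's formula. The $j$th column of $S_H^\top\mathcal K(U')$ becomes $\{\ell_jg(x_j+\eta)-1\}V_j=0$. The $(i,j)$ entry of $\mathcal Q(U',U')$ becomes $V_i^\top V_j$ times

$$\frac{D_i-D_j}{x_j-x_i}-\int\Big(\frac{\ell_i}{x_i+\eta-t}-1\Big)\Big(\frac{\ell_j}{x_j+\eta-t}-1\Big)\varpi(dt)=\frac{D_i-D_j}{x_j-x_i}-\frac{\ell_j-\ell_i}{x_j-x_i}+1=0,$$

with derivatives on the diagonal. The $\bar\theta$ component of $\Psi(U')$ is $o_p(1)$, by (S.6) for rank-one operators. Hence $\Psi(U')\approx0$ and $\mathcal Q(U',U')\approx0$.

Finally, $\Psi$ is linear and

$$\mathcal Q(U,U)=\mathcal Q(U',U')+\mathcal Q(U'',U)+\mathcal Q(U'',U)^\top-\mathcal Q(U'',U'').$$

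Neither $\Psi(U)$ nor $\mathcal Q(U,U)$ depends on $\eta$, so both are $o_p(1)$. ∎

### S2.2. The Fitted Quantile Regressions

In this subsection we condition on $\widehat G$ and its eigenfunctions, on the event $\|f\|\le C$. Define $z_{i,J+1}$ by

$$\langle b,X_i-\bar X\rangle=\sum_{j\le J+1}f_jz_{ij}.$$

The law of the centred sample is invariant under orthogonal maps of $\mathbf 1^\perp\subset\mathbb R^n$, and these maps fix $\widehat G$. The $J+1$ score columns are therefore $\sqrt N$ times a uniformly distributed orthonormal frame of $\mathbf 1^\perp$, independent of the errors. If $f_{J+1}=0$, we complete the frame at random.

Put $z_i=(1,z_{i1},\dots,z_{i,J+1})^\top$, with coordinates numbered from $0$. Let $\xi$ have the same form, with independent standard normal entries after the first.

Fix $M\ge1$ and a set $I$ with $|I|\ge n/(3\log n)$. With probability $1-O(1/n)$, two bounds hold. First, for $\varphi\in\{h,\mathrm{id}\}$ and all $\|d\|\le M$,

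$$\Big\|\frac1{|I|}\sum_{i\in I}z_i\varphi(z_i^\top d)-E\,\xi\varphi(\xi^\top d)\Big\|\le n^{-\delta'}(\|d\|+1/n). \tag{S.15}$$

Second, for all $k\le J$, all index sets $A$, and all unit vectors $y$ supported on coordinates $0,\dots,k$,

$$\sum_{i\in A}(z_i^\top y)^2\le C(k+1+|A|)\log n. \tag{S.16}$$

To prove them, generate the frame by centring and whitening independent copies $\xi_i$ of $\xi$. Then $z_i=\Xi\xi_i$, with $\|\Xi-I\|\le C\{(J+\log n)/n\}^{1/2}$. For unit $y$, the variable $(\xi^\top y)\varphi(\xi^\top d)$ has sub-exponential norm at most $C\|d\|$. Bernstein's inequality on nets of mesh $n^{-2}$ gives (S.15) for the $\xi_i$. The Lipschitz property of $\varphi$ transfers it to the $z_i$. For (S.16), generate the first $k$ columns in the same way and take a union bound over the norms of Gaussian submatrices.

Now fit model $k$ on a fixed training set $I$ with $|I|\ge n/3$. Its error at $X_i$ is $z_i^\top d^{(k)}$, where

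$$d_0^{(k)}=\widehat a^{(k)}-a-\langle b,\bar X-\mu\rangle,\qquad d_j^{(k)}=\widehat\alpha_j^{(k)}-f_j\quad(1\le j\le J+1).$$

Write $d_*$ for $d$ without its coordinate $0$. Put $\psi_i=\tau-\mathbf 1\{\varepsilon_i\le0\}$ and

$$\zeta=\frac1{p_0|I|}\sum_{i\in I}z_i\psi_i,\qquad\beta_k^2=\sum_{j>k}f_j^2,\qquad\pi_k=\beta_k+\sqrt{(k+1)/n}.$$

The next lemma is a Bahadur representation, proved along the lines of He and Shao (2000). It also covers the badly underfitted models.

**Lemma 2.** *Under Conditions 1–2, with probability $1-O(1/n)$, for all $k\le J$,*

$$\|d^{(k)}\|\le C\min(1,\pi_k\sqrt{\log n}),\qquad|d_0^{(k)}|\le C\beta_k^2+C\sqrt{\log n/n}+n^{-\delta'}\pi_k,$$

$$|d_j^{(k)}-\zeta_j|\le n^{-\delta'}\pi_k/\sqrt k\qquad(1\le j\le k).$$

*Proof.* Hoeffding's inequality gives $\max_j|\zeta_j|\le C\sqrt{\log n/n}$. Put

$$\Gamma_n(d)=\frac1{|I|}\sum_{i\in I}z_i(\mathbf 1\{\varepsilon_i\le z_i^\top d\}-\tau),\qquad\Gamma(d)=E\,\xi h(\xi^\top d).$$

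We first show that, for all $k$ and all $d$ with $\|d\|\le M$ and $d_j=-f_j$ for $j>k$,

$$\|\{\Gamma_n(d)+p_0\zeta-\Gamma(d)\}_{0:k}\|\le n^{-\delta'}\{\|d\|+\sqrt{(k+1)/n}\}. \tag{S.17}$$

By (S.15), it suffices to bound

$$\frac1{|I|}\sum_{i\in I}(z_i^\top y)\big[\mathbf 1\{\varepsilon_i\le z_i^\top d\}-\mathbf 1\{\varepsilon_i\le0\}-h(z_i^\top d)\big]$$

for $y$ in a $1/2$-net of the unit sphere of $\mathbb R^{k+1}$. By (S.16), the $k+1$ largest values of $|z_i^\top y|$ sum to at most $C(k+1)\sqrt{\log n}$, and all others are at most $C\sqrt{\log n}$.

Given the design, the brackets are independent and centred, with variances summing to at most $Cn\|d\|$. Bernstein's inequality on an $n^{-3}$-net of values of $d$ gives the bound

$$C\log^2n\,\big[\{\|d\|(k+1)/n\}^{1/2}+(k+1)/n\big].$$

Moving $d$ to the nearest net point $d'$ changes only indicators with $|\varepsilon_i-z_i^\top d'|\le n^{-2}$. By Bernstein's inequality again, there are at most $C(k+1)\log n$ of these at every net point. Since $k\le n^{1-\delta}$, (S.17) follows.

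The vector $\Gamma_n(d)_{0:k}$ is a subgradient of the training loss. Also,

$$d_{0:k}^\top\Gamma(d)_{0:k}\ge E\{\xi^\top d\,h(\xi^\top d)\}-\|f\|\ge\|d\|/C-C.$$

For a large constant $M$, convexity and (S.17) therefore confine all minimizers to $\|d\|\le M$. Almost surely at most $k+1$ residuals vanish, so (S.16) gives $\|\Gamma_n(d^{(k)})_{0:k}\|\le C(k+1)\sqrt{\log n}/n$.

Gaussian integration by parts gives $\Gamma(d)_*=\bar p(d)d_*$, where $\bar p(d)=Ep(d_0+\|d_*\|Z)$. For $\|d\|\le M$, Condition 1 yields

$$\bar p(d)\ge1/C,\qquad|\bar p(d)-p_0|\le C\|d\|,\qquad|d_0|\le C|\Gamma(d)_0|+C\|d_*\|^2.$$

Substitution in (S.17) first gives $\|d^{(k)}\|\le C\pi_k\sqrt{\log n}$. A second substitution gives the intercept bound and $\|(d^{(k)}-\zeta)_{1:k}\|\le n^{-\delta'}\pi_k$.

Rotating the first $k$ score columns preserves their law and rotates $(d^{(k)}-\zeta)_{1:k}$. This vector is therefore spherically symmetric. With probability $1-O(n^{-2})$, each coordinate is at most $C\sqrt{\log n/k}$ times its norm. A union bound over $k$ finishes the proof. ∎

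Write $d(\mathbf w)=\sum_kw_kd^{(k)}$ and $\widehat\alpha(\mathbf w)=\sum_kw_k\widehat\alpha^{(k)}$.

**Lemma 3.** *Under Conditions 1–2, let $c\in\mathcal X$ be a function of $\widehat G$. With probability $1-O(1/n)$, uniformly in $\mathbf w$,*

$$\|f-c\widehat\alpha(\mathbf w)\|^2=R_{n/|I|}(c\gamma)+o\{R_1(c\gamma)+r_n\}, \tag{S.18}$$

$$|d_0(\mathbf w)|\le C\sum_j(1-\gamma_j)f_j^2+o[\{R_1(\gamma)+r_n\}^{1/2}], \tag{S.19}$$

$$\sum_kw_k\|d^{(k)}\|\le C\log n\,\{R_1(\gamma)+1/n\}^{1/2}. \tag{S.20}$$

*Proof.* Let $y_j\in[0,1]$ and $a_j\ge0$, with $\sum_ja_j\le C$. The Cauchy–Schwarz inequality on $[1/n,1]$ gives

$$\int_0^1\Big(\sum_{j:y_j>t}a_j\Big)^{1/2}dt\le\frac Cn+\Big(\log n\sum_jy_j^2a_j\Big)^{1/2}. \tag{S.21}$$

For $y=\gamma$, the left side is $\sum_kw_k(\sum_{j\le k}a_j)^{1/2}$. For $y=1-\gamma$ and $a_j=f_j^2$, it is $\sum_kw_k\beta_k$. Since $\sum_kw_k\beta_k^2=\sum_j(1-\gamma_j)f_j^2$, Lemma 2 yields (S.19) and (S.20).

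Put $x=c\gamma$, so that $1-\gamma_j\le1-x_j$. By Lemma 2 and (S.21),

$$\|c\widehat\alpha(\mathbf w)-x(f+\zeta_*)\|\le Cn^{-\delta'}\sum_kw_k\Big\{\beta_k+\Big(\sum_{j\le k}\frac{c_j^2}n\Big)^{1/2}\Big\}=o[\{R_1(x)+r_n\}^{1/2}].$$

It remains to expand $\|(1-x)f-x\zeta_*\|^2$. Given the errors, $\zeta_{1:J}$ consists of $J$ coordinates of a uniform vector on a sphere in $\mathbb R^N$. Hence $\zeta_j=\varsigma Z_j$, with independent standard normal $Z_j$ and $\varsigma^2=\{1+o(1)\}vn/|I|$. With probability $1-O(1/n)$, for all $k$ and all intervals $A$,

$$\Big|\sum_{j\le k}(Z_j^2-1)\Big|\le\frac k{\log n}+C\log^2n,\qquad\Big|\sum_{j\in A}f_jZ_j\Big|\le C\Big(\log n\sum_{j\in A}f_j^2\Big)^{1/2}.$$

Since $x_j^2$ is nonincreasing, summation by parts gives

$$\Big|\sum_jx_j^2(Z_j^2-1)\Big|\le\frac1{\log n}\sum_jx_j^2+C\log^2n.$$

The sets $\{j:x_j(1-x_j)>t\}$ are intervals. By (S.21), the cross term is therefore at most $Cn^{-1/2}\log n\,\{R_1(x)^{1/2}+1/n\}$. This proves (S.18). ∎

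### S2.3. The Selected Weights

The vector $\gamma^\circ$ is the nonincreasing isotonic regression of $f_j^2/(f_j^2+\kappa v)$, $j\le J$, with weights $f_j^2+\kappa v$. Let $A$ be a maximal block on which it is constant, and let $t$ be the average of $f_j^2/v$ over $A$. The optimality conditions are

$$\gamma_j^\circ=\frac t{t+\kappa}\quad(j\in A),\qquad\sum_{j\in A,\,j\le l}(f_j^2-tv)\le0\quad(l\in A). \tag{S.22}$$

In particular, $\sum_j(1-\gamma_j^\circ)f_j^2=R^\circ$. Let $\widehat\gamma$ correspond to $\widehat{\mathbf w}$, and let $\mathbf 1_k\in\mathcal X$ correspond to $\mathbf e_k$.

**Lemma 4.** *Suppose that Conditions 1–2 hold and $f_{J+1}\to_p0$. Then*

$$\sum_j(\widehat\gamma_j-\gamma_j^\circ)^2(f_j^2+\kappa v)+d_0(\widehat{\mathbf w})^2=o_p(R^\circ+r_n),$$

*where $d$ refers to the final fit. Also, $\mathrm{CV}_K(\widehat{\mathbf w})-n^{-1}\sum_i\rho_\tau(\varepsilon_i)=O_p(R^\circ+r_n)$. With $R^\bullet=\min_kR_\kappa(\mathbf 1_k)$,*

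$$R_\kappa(\mathbf 1_{\widehat k})-R^\bullet+d_0(\mathbf e_{\widehat k})^2=o_p(R^\bullet+r_n).$$

*Proof.* Since $K\le\log n$, the bounds of Section S2.2 hold for all folds together. Fix a fold $I_l$, and condition on the design and the training errors. With $d$ denoting the fit without $I_l$, put

$$\mathbb Z_l(\mathbf w)=\frac1{|I_l|}\sum_{i\in I_l}\big[\rho_\tau\{\varepsilon_i-z_i^\top d(\mathbf w)\}-\rho_\tau(\varepsilon_i)-\bar h\{z_i^\top d(\mathbf w)\}\big].$$

Symmetrization and contraction reduce this process to a Rademacher average of $\sum_kw_kz_i^\top d^{(k)}$. Bound that average by $\sum_kw_k\|d^{(k)}\|$ times the maximum of $J+1$ normalized Rademacher averages. For $r\ge r_n$, (S.15) and (S.20) then give

$$E\sup_{R_1(\gamma)\le r}|\mathbb Z_l(\mathbf w)|\le C\sqrt{\log n/|I_l|}\;\log n\,\sqrt r\le C\log^2n\sqrt{r/n}.$$

Summing over $r=2^ir_n$ shows that $E\sup_{\mathbf w}|\mathbb Z_l(\mathbf w)|/\{R_1(\gamma)+r_n\}\le C/\sqrt{\log n}$.

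Average over the folds, and evaluate the terms in $\bar h$ by integrating (S.15) along the segment from $0$ to $d(\mathbf w)$. Uniformly in $\mathbf w$,

$$\mathrm{CV}_K(\mathbf w)-\frac1n\sum_i\rho_\tau(\varepsilon_i)=\sum_l\frac{|I_l|}n\mathcal L\big(d_0^{[-l]}(\mathbf w),\|d_*^{[-l]}(\mathbf w)\|\big)+o_p\{R_1(\gamma)+r_n\}. \tag{S.23}$$

By (S.18) with $c=\mathbf 1_J$, we have $\|d_*^{[-l]}(\mathbf w)\|^2=R_\kappa(\gamma)+o_p\{R_\kappa(\gamma)+r_n\}$.

Now $R^\circ\le R^\bullet\le f_{J+1}^2+\kappa vJ\to_p0$. At $\gamma^\circ$, the squared intercepts are $o_p(R^\circ+r_n)$ by (S.19). So (S.23) equals $p_0R^\circ/2+o_p(R^\circ+r_n)$ there.

The first part of (S.1) now gives $R_\kappa(\widehat\gamma)=O_p(R^\circ+r_n)$. The intercepts at $\widehat{\mathbf w}$ therefore tend to zero, and the second part of (S.1) gives

$$R_\kappa(\widehat\gamma)-R^\circ=o_p(R^\circ+r_n).$$

As $\mathcal X$ is convex, this difference is at least $\sum_j(\widehat\gamma_j-\gamma_j^\circ)^2(f_j^2+\kappa v)$. By the Cauchy–Schwarz inequality,

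$$\sum_j(1-\widehat\gamma_j)f_j^2\le R^\circ+o_p\{(R^\circ+r_n)^{1/2}\},$$

and (S.19) bounds the final intercept.

The same comparison over the vertices proves the last assertion, because $\sum_j(1-\gamma_j)f_j^2\le R_\kappa(\gamma)$ at a vertex. ∎

**Lemma 5.** *For all $c,\gamma\in\mathcal X$,*

$$R_1(c\gamma^\circ)\le C_KR_1(c\gamma).$$

*If $R_\kappa(\mathbf 1_l)\le R^\bullet+\epsilon$, then $R_1(c\mathbf 1_l)\le(1+\kappa)R_1(c\mathbf 1_k)+2\epsilon$ for every $k$.*

*Proof.* For $q\in[0,1]$, let

$$M_q=\begin{pmatrix}1&\sqrt{\kappa q(1-q)}\\0&q\end{pmatrix}.$$

For a number $C>1$, the characteristic polynomial of $M_q^\top M_q$ shows that $\|M_q\|^2\le C$ exactly when

$$(C\kappa-C+1)q^2-C\kappa q+C(C-1)\ge0.$$

This quadratic in $q$ has a double root when $C\kappa^2=4(C-1)(C\kappa-C+1)$, which is (5.1). Substitution shows that $C_K<1+\kappa/2$, so the double root $q_*=2(C_K-1)/\kappa$ lies in $(0,1)$. Therefore

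$$\max_q\|M_q\|^2=\|M_{q_*}\|^2=C_K. \tag{S.24}$$

This maximum increases with $\kappa$ and equals $4/3$ at $\kappa=1$.

We prove the first inequality on each block $A$ of (S.22). The case $t=0$ is trivial, so let $t>0$ and $g=t/(t+\kappa)$. By (S.22), the law on $A$ proportional to $f_j^2$ stochastically dominates the uniform law. We can therefore couple a uniform index $i$ with an index $j\ge i$ drawn from that law. The contribution of $A$ to $R_1(x)$ is

$$v|A|\,E\{t(1-x_j)^2+x_i^2\}.$$

Here $c_i\ge c_j$ and $\gamma_i\ge\gamma_j$. It thus suffices to prove $\Phi(g)\le C_K\Phi(y)$ for all $y\in[0,1]$, where

$$\Phi(y)=t(1-c_jy)^2+c_i^2y^2.$$

Suppose first that $y\ge g$, and put $q=g/y\in[g,1]$. Then $t(1-q)\le\kappa q$, so

$$\sqrt t(1-c_jg)\le\sqrt t(1-c_jy)+\sqrt{\kappa q(1-q)}\,c_iy,\qquad c_ig=q\,c_iy.$$

Hence $\Phi(g)\le\|M_q\|^2\Phi(y)\le C_K\Phi(y)$.

Suppose next that $y<g$. If $\Phi'(g)\le0$, convexity gives $\Phi(g)\le\Phi(y)$. Otherwise $0<g(c_i^2+tc_j^2)-tc_j\le gc_i^2$, and completing the square gives

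$$\frac{\Phi(g)}{\min\Phi}=1+\frac{\{g(c_i^2+tc_j^2)-tc_j\}^2}{tc_i^2}\le1+\frac t{(t+\kappa)^2}\le\frac54<C_K.$$

This proves the first inequality.

For the second, only the coordinates between $k$ and $l$ matter. If $k>l$, every partial sum of $f_j^2-\kappa v$ that starts at $l+1$ is at most $\epsilon$. Summation by parts gives $\sum_{l<j\le k}c_j^2(f_j^2-\kappa v)\le\epsilon$. Since $(1-c_j)^2+c_j^2/\kappa\ge1/(1+\kappa)$,

$$\sum_{l<j\le k}f_j^2\le(1+\kappa)\sum_{l<j\le k}\{(1-c_j)^2f_j^2+vc_j^2\}+2\epsilon.$$

If $k<l$, then $\kappa v(l-k)\le\sum_{k<j\le l}f_j^2+\epsilon$. Hence

$$\sum_{k<j\le l}\{(1-c_j)^2f_j^2+vc_j^2\}\le2\sum_{k<j\le l}f_j^2+\epsilon.\qquad∎$$

## S3. Proofs of Theorems 1–4

A statement about convergence in probability follows once every subsequence has a further subsequence along which it holds. We may therefore use the vector $c$ of Lemma 1.

Let $\widehat b_{\mathbf w}=b_{\widehat\alpha(\mathbf w)}$. Given the data, the forecast error at $X_0$ is normal, so

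$$\mathrm{EFPE}_n(\mathbf w)=\mathcal L(\iota_{\mathbf w},\|\widehat b_{\mathbf w}-b\|_G),\qquad\iota_{\mathbf w}=d_0(\mathbf w)-\langle\widehat b_{\mathbf w}-b,\bar X-\mu\rangle.$$

All the vectors $\widehat b_{\mathbf w}-b$ lie in a space of dimension at most $J+1$ determined by $\widehat G$, and $\widehat G$ is independent of $\bar X$. Moreover, $\Delta(f)^2\le R_1(c\gamma)$ for every $\gamma$. With (S.3) and (S.18), we obtain, uniformly in $\mathbf w$,

$$\|\widehat b_{\mathbf w}-b\|_G^2=R_1(c\gamma)+o_p\{R_1(c\gamma)+r_n\},\qquad\iota_{\mathbf w}=d_0(\mathbf w)+o_p(\|\widehat b_{\mathbf w}-b\|_G). \tag{S.25}$$

### S3.1. Proof of Theorem 1

Let $R^*=\min_{\gamma\in\mathcal X}R_1(c\gamma)$. By (S.1), (S.25) and Condition 3, $R^*\to_p0$ and

$$\inf_{\mathbf w}\mathrm{EFPE}_n(\mathbf w)\ge p_0R^*/2-o_p(R^*+r_n). \tag{S.26}$$

Since $f_{J+1}^2\le R^*$, Lemma 4 applies. Since $c\gamma\in\mathcal X$, we have $R^\circ\le\kappa R^*$. The triangle inequality and Lemmas 4 and 5 give

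$$R_1(c\widehat\gamma)^{1/2}\le R_1(c\gamma^\circ)^{1/2}+\Big\{\sum_j(\widehat\gamma_j-\gamma_j^\circ)^2(f_j^2+v)\Big\}^{1/2}\le(C_KR^*)^{1/2}+o_p\{(R^*+r_n)^{1/2}\}.$$

Lemma 4 and (S.25) also give $\iota_{\widehat{\mathbf w}}^2=o_p(R^*+r_n)$. Hence

$$\mathrm{EFPE}_n(\widehat{\mathbf w})\le C_Kp_0R^*/2+o_p(R^*+r_n).$$

With (S.26), this proves the first inequality.

For selection, replace $R^*$ by $\min_kR_1(c\mathbf 1_k)$. This quantity is at most $R^*+vJ=o_p(1)$ and at least $R^\bullet/\kappa$. The selection parts of Lemmas 4 and 5 give the upper bound with constant $1+\kappa=(2K-1)/(K-1)$. The analogue of (S.26) follows from (S.1) and (S.25). ∎

### S3.2. Proof of Theorem 2

*A family of models.* Fix $\bar c\in(0,1]$. Let $\lambda_1=\dots=\lambda_J=1$, let the next $n^3$ eigenvalues equal $(1/\bar c-1)N/n^3$, and let the rest vanish. Take $a=0$ and $\mu=0$. Let $b$ lie in the leading eigenspace, with $\|b\|_G=\vartheta$. Case 1 of Lemma 1 applies along the whole sequence and gives $\max_{j\le J}|c_j-\bar c|=o_p(1)$.

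With the cut at $J$, we have $\|W\|=O_p(1/n)$. By (S.4), $\|(I-UU^\top)S_H\|=O_p(1/n)$, and $U^\top S_H$ is within $O_p(\sqrt{J/n})$ of an orthogonal matrix. Multiplying $S_H$ on the right by an orthogonal matrix changes neither its law nor $S\Lambda S^\top$. Hence, with $\mathbf u$ uniform on the unit sphere of $\mathbb R^J$, we can write

$$f=\vartheta(\mathbf u,0)+O_p(\vartheta\sqrt{J/n}). \tag{S.27}$$

Take $\vartheta^2=tJv$ for a constant $t>0$. Since $\max_k|\sum_{j\le k}\mathbf u_j^2-k/J|=o_p(1)$, summation by parts gives, uniformly on $\mathcal X$,

$$R_s(x)=v\sum_{j\le J}\{t(1-x_j)^2+sx_j^2\}+o_p(Jv),\qquad s\in\{1,\kappa\}. \tag{S.28}$$

Here $Jv\asymp n^{-2/3}\gg r_n$, and (S.19) shows that all squared intercepts are $o_p(Jv)$. Thus, uniformly in $\mathbf w$,

$$\mathrm{EFPE}_n(\mathbf w)=\frac{p_0v}2\sum_{j\le J}\{t(1-\bar c\gamma_j)^2+\bar c^2\gamma_j^2\}+o_p(Jv). \tag{S.29}$$

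Conditions 1–3 hold, and the oracle risks have order $n^{-2/3}$.

*Part (i).* We may replace $\kappa$ by its limit. Take $t=\kappa q_*/(1-q_*)$. By (S.28) and Lemma 4, $\sum_{j\le J}(\widehat\gamma_j-q_*)^2=o_p(J)$. Put $y=(\sqrt t(1-\bar c),\bar c)^\top$. Then (S.29) gives

$$\frac{\mathrm{EFPE}_n(\widehat{\mathbf w})}{\mathrm{EFPE}_n(\mathbf e_J)}\to_p\frac{t(1-\bar cq_*)^2+\bar c^2q_*^2}{t(1-\bar c)^2+\bar c^2}=\frac{\|M_{q_*}y\|^2}{\|y\|^2}.$$

The leading right singular vector of $M_{q_*}$ has positive entries, so some $\bar c\in(0,1)$ makes $y$ proportional to it. By (S.24), the ratio is then $C_K+o_p(1)$. Theorem 1 supplies the matching upper bound.

For selection, take $t<\kappa$ and $\bar c=t/(1+t)$. By (S.28) and Lemma 4, $\widehat k=o_p(J)$. By (S.29),

$$\mathrm{EFPE}_n(\mathbf e_{\widehat k})/\mathrm{EFPE}_n(\mathbf e_J)\to_p1+t.$$

Let $t$ increase to $\kappa$ slowly with $n$, and apply Theorem 1 again.

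*Part (ii).* Take $t=1$ and $\bar c\in\{1,1/2\}$. The error in (S.27) is $O_p(J/n)=o_p(n^{-1/2})$. The two models have the same law for the frame and for $\langle b,\bar X\rangle$, and these are independent of each other and of $f$. We can therefore couple the models so that the scores agree and the mean vectors of the responses differ by $o_p(1)$ in Euclidean norm. The errors are normal, so the two laws of $\widetilde{\mathbf w}$ are at total variation distance $o(1)$.

By (S.29), the ratio to the oracle in either model is

$$1+\frac1J\sum_{j\le J}(1-2\bar c\,\widetilde\gamma_j)^2+o_p(1).$$

The leading term is bounded, the ratio is nonnegative, and

$$\tfrac13(1-2y)^2+\tfrac23(1-y)^2\ge\tfrac19\qquad\text{for all }y.$$

The larger of the two expected ratios is thus at least $10/9-o(1)$. For each $n$, choose the model that attains it. ∎

### S3.3. Proof of Theorem 3

Use the family of Section S3.2 with fixed $\vartheta$ and $\bar c$. By (S.27), $f_{J+1}^2$ and $R^\circ$ are $O_p(J/n)$. Lemma 4 gives the assertion on $\mathrm{CV}_K$, together with $R_1(\widehat\gamma)\to_p0$ and $d_0(\widehat{\mathbf w})\to_p0$.

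By (S.25), the forecast error at $X_0$ is asymptotically centred normal, with standard deviation $(1-\bar c)\vartheta$. Therefore

$$\mathrm{EFPE}_n(\widehat{\mathbf w})\to_p\mathcal L\{0,(1-\bar c)\vartheta\},$$

and the violation probability tends to $P\{\varepsilon_0\le(1-\bar c)\vartheta Z\}$.

Model $0$ forecasts with the sample quantile of the responses, so $\mathrm{EFPE}_n(\mathbf e_0)\to_p\min_\iota\mathcal L(\iota,\vartheta)$. Let $\phi$ be the standard normal density. As $\vartheta\to\infty$,

$$\frac{\mathcal L\{0,(1-\bar c)\vartheta\}}\vartheta\to(1-\bar c)\phi(0),\qquad\frac{\min_\iota\mathcal L(\iota,\vartheta)}\vartheta\to\min_qE\rho_\tau(Z-q)=\phi(q_\tau),$$

and the limiting violation probability tends to $1/2$. Since $\phi(0)/\phi(q_\tau)=e^{q_\tau^2/2}$, it remains to choose $\bar c$ small and then $\vartheta$ large. ∎

### S3.4. Proof of Theorem 4

Here $\kappa\to1$. Lemma 4 and $R^\circ\le\kappa R^*$ give

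$$R_1(\widehat\gamma)\le R^*+o_p(R^*+r_n). \tag{S.30}$$

For (i), (S.2) yields

$$\sum_{j\le J}(1-c_j)^2f_j^2\le\|b\|^2\max_{j\le J}(1-c_j)\widehat\lambda_j=O_p(1/n).$$

Since $1-c_j\widehat\gamma_j\le(1-\widehat\gamma_j)+(1-c_j)$, we have

$$R_1(c\widehat\gamma)^{1/2}\le R_1(\widehat\gamma)^{1/2}+O_p(n^{-1/2}).$$

The intercept is negligible by Lemma 4. The claim follows from (S.25), (S.26) and (S.30).

For (ii), every training set has size $n\{1-o(1)\}$. Every fold, and the set $I_0$, has size at least $n/(3\log n)$. The proofs of Lemmas 2–4 and of (S.26) and (S.30) therefore apply, with $\mathrm{CV}_K$ averaged over the observed responses.

The average excess loss on $I_0$ is $|I_0|^{-1}\sum_{i\in I_0}\bar h\{z_i^\top d(\widehat{\mathbf w})\}$. By (S.15) on $I_0$, (S.18) with $c=\mathbf 1_J$, and Lemma 4, it equals

$$p_0R_1(\widehat\gamma)/2+o_p(R^*+r_n).$$

Now apply (S.30) and (S.26). ∎
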